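# The price of uncontrolled cuts in bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A bundle method still converges when an external module adds arbitrary valid cuts to its model. We ask how much these cuts can slow it down. We consider $L$-Lipschitz convex functions on a compact convex set of diameter at most $D$, in fixed dimension $n\ge2$, with an exact oracle. We study a proximal method with prox-parameter $D^2/\varepsilon$ and a descent level method, both keeping all cuts. Without external cuts, they reach accuracy $\varepsilon$ in a number of oracle calls polylogarithmic in $\rho=LD/\varepsilon$. With external cuts, the worst case becomes $\rho^{\theta_n}$ up to logarithmic factors, where $\theta_2=1/2$, $\theta_3=1$ and $\theta_{n+2}=1+\theta_n/2$. This holds for the proximal method for all $n\ge2$ and for the level method for even $n$. For odd $n$, we place the level exponent between $\theta_{n-1}$ and $\theta_n$. Our lower bounds for the level method only require adding the second best cut at each iterate. Finally, admitting external cuts on a doubling schedule restores the polylogarithmic bound, whatever the cuts are.

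**Keywords** Nonsmooth optimization, bundle methods, uncontrolled linearizations, worst-case complexity, self-concordant barriers, space-filling curves

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 52A27

## 1 Introduction: setting, question, and results

### 1.1 Bundle methods with a cutting-plane generator

Our problem is
$$f_*:=\min_{x\in X}f(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and $X$ is a nonempty compact convex set of diameter at most $D$. Called at $x_k$, an exact oracle returns the cut
$$\ell_k(\cdot)=f(x_k)+g_k^\top(\cdot-x_k),\qquad g_k\in\partial f(x_k).$$

In decomposition schemes this oracle is expensive, while further cuts come almost for free, for instance from heuristics or from the incumbents of a branch-and-bound search. Malick, de Oliveira and Zaourar [MdOZ17] model this by a *cutting-plane generator*. At each iteration it adds finitely many affine minorants of $f$ to the model, and nothing else is assumed about it. They prove that proximal and level methods converge with any generator, and they report savings on energy problems.

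### 1.2 More cuts... fewer oracle calls?

An additional valid cut can only improve the current model. However, it also moves the next iterate, and so changes all the information collected afterwards. This leads to our question.

> *How many oracle calls can a bundle method be made to spend by a generator that supplies only valid cuts?*

One might expect extra cuts to be unlucky on some instances while leaving the worst case unchanged. In fixed dimension this is false: they turn a polylogarithmic worst case into a polynomial one.

### 1.3 What existing analyses give

Write $\rho=LD/\varepsilon$. Level methods need $O(\rho^2)$ oracle calls [LNN95, Kiw95]. So does the proximal method with prox-parameter $D^2/\varepsilon$ [DG23, LZ26a]; see [Kiw00] for the first rate. The analyses of [DG23, LZ26a] allow general lower models, and therefore cover generators. The order $\rho^2$ is optimal when $n$ is at least of order $\rho^2$ [NY83]. Dimension-free bounds thus cannot detect the effect of a generator.

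Benefits of a larger bundle are proved in [LZ26b], for oracle cuts and under piecewise smoothness and quadratic growth. Harmful cuts are known in integer programming, where they can enlarge a branch-and-bound tree exponentially [SDM24]; see also [CB26]. We know of no comparable result for bundle methods.

In fixed dimension, the approximation of convex bodies by polytopes [Dud74] suggests a bound of order $\rho^{(n-1)/2}$. The natural guess for the exponent is then $\min\{2,(n-1)/2\}$. It turns out to be too large for every $n\ge4$. The closest geometric result to our upper bound is the volume-sensitive count of Macbeath regions in [AAFM19]. We need a count that is local and takes each axis of a region into account.

### 1.4 Results, outline, and notation

Our main result identifies the exponent
$$\theta_n=\begin{cases}2-3\cdot2^{-n/2}&n\text{ even},\\[2pt] 2-2^{(3-n)/2}&n\text{ odd}.\end{cases}\tag{2}$$
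For $n=2,\dots,7$ its values are $\frac12,\,1,\,\frac54,\,\frac32,\,\frac{13}8,\,\frac74$. With an exact oracle and no bundle compression, it is the worst-case exponent of the proximal method with prox-parameter $D^2/\varepsilon$. It is also that of the descent level method when $n$ is even.

Section 2 specifies the methods and states the theorems. Section 3 proves the upper bound, and section 4 builds the slow instances. Section 5 proves the polylogarithmic benchmark and shows how to retain it in the presence of a generator.

We will use the following conventions.

– *Scaling and constants.* In the proofs we rescale so that $L=D=1$ and $\varepsilon=1/\rho\le1/2$. The constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and on the parameters $\kappa_f,\kappa_l$ of the methods.

– *Variation.* For a finite sequence of points, we set
$$\operatorname{Var}(x_1,\dots,x_N)=\max_{k_0<\dots<k_r}\ \sum_{i=1}^r\|x_{k_i}-x_{k_{i-1}}\|^2 .$$
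A sequence with variation at most $R^2$ is covered by at most $1+R^2/\lambda^2$ balls of radius $\lambda$. To see this, select the first point, and then repeatedly select the next point at distance more than $\lambda$ from the last selected one.

– *Clocks.* Numbers $\tau_k$ form a *clock* for the sequence if
$$\|x_k-x_j\|^2\le\tau_k-\tau_j\qquad\text{for all }j<k.\tag{3}$$
The variation is then at most $\tau_N-\tau_1$. Conversely, $\tau_k=\operatorname{Var}(x_1,\dots,x_k)$ is always a clock.

## 2 Two bundle methods and their worst case

### 2.1 The methods

Both methods call the oracle at some $x_0\in X$ and take it as the first stability center $\hat x$. They use parameters $\kappa_f,\kappa_l\in(0,1)$. The level method also keeps a lower bound, initially $f^{\rm low}=f(x_0)-LD$.

**Algorithm 1** (iteration $k=1,2,\dots$)

1. Call the generator. Let $\check f_k$ be the maximum of $\ell_0,\dots,\ell_{k-1}$ and of all cuts generated so far.
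2. Compute $x_k$ and $v_k$ by one of the following rules.
   - *Proximal method.* With $t=D^2/\varepsilon$, let $x_k$ minimize $\check f_k+\frac1{2t}\|\cdot-\hat x\|^2$ over $X$. Set $v_k=f(\hat x)-\check f_k(x_k)$.
   - *Level method.* Set $v_k=\kappa_l(f(\hat x)-f^{\rm low})$ and $\mathbb X_k=\{x\in X:\check f_k(x)\le f(\hat x)-v_k\}$. If $\mathbb X_k$ is empty, set $f^{\rm low}\leftarrow f(\hat x)-v_k$ and repeat this step. Otherwise let $x_k$ be the projection of $\hat x$ onto $\mathbb X_k$.
3. Call the oracle at $x_k$. If $f(x_k)\le f(\hat x)-\kappa_fv_k$, set $\hat x\leftarrow x_k$ (descent step). Otherwise keep $\hat x$ (null step).

These are the two algorithms of [MdOZ17], the second going back to [BKL95], in a basic form. The prox-parameter is fixed, an initial lower bound is available, and no cut is deleted. We omit the attenuation steps, which serve to handle oracle noise and unbounded domains.

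### 2.2 Complexity results

Let $N^{\rm P}_n(\rho)$ and $N^{\rm L}_n(\rho)$ be the largest numbers of oracle calls that the proximal and level methods make until $f(\hat x)\le f_*+\varepsilon$. The worst case is taken over all instances of (1), starting points, exact oracles and generators.

**Theorem 1 (Price of uncontrolled cuts)** *Fix $n\ge2$. For all sufficiently large $\rho$,*
$$\rho^{\theta_n}\ \lesssim\ N^{\rm P}_n(\rho)\ \lesssim\ \rho^{\theta_n}\log^{n+3}\rho .$$
*The same bounds hold for $N^{\rm L}_n(\rho)$, except that for odd $n$ the lower bound is $\rho^{\theta_{n-1}}$.*

*The lower bounds are attained with $f$ and $X$ polyhedral and with one generated cut per iteration. For the level method, this cut can be taken to be the second largest affine piece of $f$ at the last iterate.*

In Lagrangian relaxation, the last sentence corresponds to passing the two best solutions of the subproblem to the master problem instead of the best one.

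The slowdown comes from the timing of the cuts. Consider the following *delayed admission* rule. Generated cuts wait in a buffer, and the buffer is emptied into the model only at the 1st, 2nd, 4th, 8th, ... iteration after the start or after the latest descent step.

**Theorem 2 (Delayed admission)** *Fix $n$. With delayed admission and any generator, both methods reach $f(\hat x)\le f_*+\varepsilon$ within $O(\log^{n+3}\rho)$ oracle calls. In particular, this bound holds without a generator.*

Both proofs start from standard estimates. A *phase* is a maximal block of consecutive iterations whose iterates are computed with the same $\hat x$ and, for the level method, the same $f^{\rm low}$. All iterations of a phase, except possibly the last, are null steps. From now on we only consider iterations that start with $f(\hat x)>f_*+\varepsilon$.

**Lemma 1 (Phases)** *There are $O(\log\rho)$ phases, and $\varepsilon\lesssim v_k\le1$. The iterates of a phase from iteration $j$ onwards have variation at most $2tv_j$ for the proximal method, and at most $1$ for the level method.*

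*Proof* For the proximal method, let $\omega_k=v_k-\frac1{2t}\|x_k-\hat x\|^2$. Comparing $x_k$ with a solution of (1) gives
$$v_k\ge\omega_k\ge f(\hat x)-f_*-\varepsilon/2\ge(f(\hat x)-f_*)/2.$$
Hence $v_k\ge\varepsilon/2$, and a descent step multiplies the gap $f(\hat x)-f_*\le1$ by at most $1-\kappa_f/2$. The model contains the cut at $\hat x$, so $v_k\le1$. For $j<k$ in one phase, strong convexity and $\check f_k\ge\check f_j$ give $\|x_k-x_j\|^2\le2t(\omega_j-\omega_k)$. Thus $-2t\omega_k$ is a clock, which bounds the variation.

For the level method, $f^{\rm low}\le f_*$, so $\Delta=f(\hat x)-f^{\rm low}$ lies in $(\varepsilon,1]$. Each change of phase multiplies $\Delta$ by at most $\max\{\kappa_l,1-\kappa_f\kappa_l\}$. Within a phase the sets $\mathbb X_k$ are nested, so the projection inequality shows that $\|x_k-\hat x\|^2$ is a clock. □

## 3 Upper bound for arbitrary generators

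### 3.1 From null steps to ladders

We call $x_1,\dots,x_N$ a *ladder with margin* $\gamma>0$ if, for some $a\in\mathbb R$, their oracle cuts satisfy
$$\ell_j(x_k)\le a\quad(j<k),\qquad f(x_k)\ge a+\gamma\quad(1\le k\le N).\tag{4}$$
The generator does not appear in this definition.

**Proposition 1 (Length of a ladder)** *A ladder with margin $\gamma$ and variation at most $R^2$, where $R\ge2\gamma$, has $N\lesssim(R/\gamma)^{\theta_n}\log^{n+1}(R/\gamma)$ points.*

*Proof of the upper bounds in Theorem 1* For the level method, $v_k=v$ is constant in a phase. The null steps of the phase form a ladder with $a=f(\hat x)-v$, margin $(1-\kappa_f)v\gtrsim\varepsilon$, and $R=2$.

For the proximal method, split the null steps of a phase into $O(\log\rho)$ groups of the form $v\le v_k<v/\sqrt{\kappa_f}$, with $v\ge\varepsilon/2$. For $j<k$ in a group, we have $\ell_j(x_k)\le\check f_k(x_k)\le f(\hat x)-v$. Each of its points also satisfies $f(x_k)>f(\hat x)-\sqrt{\kappa_f}\,v$. So the group is a ladder with margin $\gamma=(1-\sqrt{\kappa_f})v$. Its variation is $O(tv)$ by Lemma 1, and we can take $R/\gamma\lesssim\sqrt{t/v}\lesssim\rho$.

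In both cases, apply Proposition 1 and sum over the $O(\log\rho)$ phases. □

### 3.2 Proof of the ladder bound

We use the universal barrier of Nesterov and Nemirovskii [NN94, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]. There is a constant $\nu=\nu(n)$ such that every nonempty bounded open convex set $K\subset\mathbb R^n$ carries a $C^3$ function $F$, with positive definite Hessian $H_x$, that has the following properties. For $x\in K$, and with $\|h\|_x^2=h^\top H_xh$:

- **(B1)** If $\|y-x\|_x<1$, then $y\in K$. If $\|y-x\|_x\le\frac12$, then $\frac14H_x\preceq H_y\preceq4H_x$.
- **(B2)** $\nabla F(x)^\top H_x^{-1}\nabla F(x)\le\nu$.
- **(B3)** If $x+h$ and $x-h$ belong to $K$, then $\|h\|_x\le1+3\nu$.

We first sort the points of the ladder into types. For $k<N$,
$$\gamma\le f(x_k)-a\le\ell_k(x_k)-\ell_k(x_N)\le R.$$
Discard $x_N$, and split the other points into $O(\log(R/\gamma))$ classes of the form $V\le f(x_k)-a<2V$, with $\gamma\le V\le R$. For one such class, take the barrier of
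$$K=\{x:\ f(x)<a+3V,\ \|x-x_1\|<2R\}.$$

The set $K$ contains the open ball of radius $V$ around each point $x_k$ of the class. By (B1) and (B3), the semi-axes of the ellipsoid $\{h:\|h\|_{x_k}\le1\}$ therefore lie between $V/(1+3\nu)$ and $2R$. Round each of them down to a number of the form $2R\cdot2^{-i}$. The *type* of $x_k$ consists of $V$ and the rounded semi-axes
$$w_0\le w_1\le\dots\le w_{n-1}\le2R,\qquad w_0\gtrsim\gamma .$$
There are $O(\log^{n+1}(R/\gamma))$ types.

The next lemma adapts Dudley's idea [Dud74] of separating points by both position and normal direction. The gradient of the barrier plays the role of the normal.

**Lemma 2 (Local packing)** *The number of points of a given type in a ball of radius $\lambda>0$ is*
$$\lesssim\ \prod_{i=1}^{n-1}\min\Big\{\frac{w_i}{w_0},\ \max\Big\{1,\frac\lambda{w_i}\Big\}\Big\}.\tag{5}$$

*Proof* The ellipsoids $E_k=\{y:\|y-x_k\|_{x_k}\le1/10\}$ of these points are pairwise disjoint. Indeed, let $j<k$. The affine function $b=a+3V-\ell_j$ is positive on $K$. By (B1), its values on $E_j$ and on $E_k$ differ from its value at the respective center by at most one tenth of that value. Now $b(x_j)\le2V$, while $b(x_k)\ge3V$ by (4). So $b\le2.2V$ on $E_j$ and $b\ge2.7V$ on $E_k$.

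Let $E_k'=\{y\in E_k:\|y-x_k\|\le\lambda\}$. Its volume is $\gtrsim\prod_{i=0}^{n-1}\min\{w_i,\lambda\}$. The map
$$\Phi(y)=y+\lambda w_0\nabla F(y)$$
is the gradient of a strictly convex function, so it is injective on $K$. On $E_k$, properties (B1) and (B2) give
$$\|\nabla F(y)\|\lesssim\frac1{w_0},\qquad\det\Phi'(y)\gtrsim\prod_{i=0}^{n-1}\Big(1+\frac{\lambda w_0}{w_i^2}\Big).$$
The sets $\Phi(E_k')$ are thus disjoint and lie in a common ball of radius $O(\lambda)$. Comparing volumes, their number is
$$\lesssim\prod_{i=0}^{n-1}\frac{\lambda}{\min\{w_i,\lambda\}\,(1+\lambda w_0/w_i^2)}.$$
If $w_i\ge\lambda$, the $i$th factor is at most $1$. Otherwise it is at most both $\lambda/w_i$ and $w_i/w_0$. In particular, the factor $i=0$ is at most $1$. This gives (5). □

*Proof of Proposition 1* Fix a type with $M\ge1$ points. Put $u_i=\log(w_i/w_0)$ and $U=\log(2R/w_0)$, so that $0\le u_1\le\dots\le u_{n-1}\le U$.

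For $u\in[0,U]$, the bound on the variation lets us cover the ladder by $O(e^{2(U-u)})$ balls of radius $\lambda=w_0e^u$. By Lemma 2, there is a constant $C$ such that
$$M\le C\exp\Big(2(U-u)+\sum_{i=1}^{n-1}\min\{u_i,(u-u_i)_+\}\Big).$$
Define $T_0$ by $M=Ce^{2U-T_0}$, and set $T_j=T_0+u_1+\dots+u_j$. The inequality becomes
$$2u\le T_0+\sum_{i=1}^{n-1}\min\{u_i,(u-u_i)_+\}\qquad\text{for all }u\in[0,U].\tag{6}$$

Take $u=u_j$ with $2\le j\le n-1$. The terms with $i\ge j$ vanish, so $2u_j\le T_{j-2}+u_j-u_{j-1}$. This is exactly
$$T_j\le2T_{j-2}.$$
Hence $T_{2p}\le2^pT_0$ for $p=\lfloor(n-1)/2\rfloor$.

Now take $u=U$ in (6). If $n=2p+1$, we get $2U\le T_{2p}$. If $n=2p+2$, the last term of the sum is at most $U/2$, and we get $\frac32U\le T_{2p}$. In both cases $T_0\ge(2-\theta_n)U$, so
$$M\le Ce^{\theta_nU}\lesssim(R/\gamma)^{\theta_n}.$$
Summing over the types ends the proof. □

## 4 Generators that attain the bound

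### 4.1 Steering the methods along a tour

A *$\delta$-tour of length $N\ge1$* consists of points $x_0=0,x_1,\dots,x_N$ with variation at most $1$, together with $1$-Lipschitz affine functions $\ell_0,\dots,\ell_N$ such that
$$\ell_k(x_k)=0,\qquad\ell_j(x_k)\le-\delta\quad(j\ne k).\tag{7}$$
The tour is *radial* if $x_j^\top(x_k-x_j)\ge0$ for all $j<k$. Equivalently, $\|x_k\|^2$ is a clock.

**Proposition 2 (Long tours)** *For $n\ge2$ and all sufficiently small $\delta$, there is a $\delta$-tour in $\mathbb R^n$ of length $N\gtrsim\delta^{-\theta_n}$. For even $n$ it can be chosen radial.*

We prove this in section 4.2. Here we show that a generator can force the methods to visit a whole tour.

*Proof of the lower bounds in Theorem 1* Given a tour, let $X=\operatorname{conv}\{x_0,\dots,x_N\}$, which has diameter at most $1$. For each method we will define $1$-Lipschitz affine functions $c_1,\dots,c_N$ that are at most $-2\varepsilon$ on $X$. We then set
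$$f=\max\{\ell_0,\dots,\ell_N,c_1,\dots,c_N\},$$
start at $x_0$, and let the generator add $c_k$ at iteration $k$. These cuts are valid by definition of $f$.

The only piece active at $x_k$ is $\ell_k$. So $f(x_k)=0$, and the oracle must return $\ell_k$. We will have $\delta\ge4\varepsilon$, so (7) gives $f((x_0+x_1)/2)\le-2\varepsilon$. Hence no point of the tour is $\varepsilon$-optimal, and any step from the center $x_0$ to a point of the tour is null. It remains to check, by induction, that the $k$th iterate is $x_k$.

*Proximal method.* Take a $4\varepsilon$-tour with a clock $\tau_k\in[0,1]$, and set
$$c_k(x)=-3\varepsilon+\frac\varepsilon2\big(\tau_k+\|x-x_k\|^2-\|x\|^2\big).$$
This function is affine, has gradient $-\varepsilon x_k$, and takes values in $[-\frac72\varepsilon,-2\varepsilon]$ on $X$. For $j<k$ we have $c_j(x_k)\le c_k(x_k)$ by (3), and $\ell_j(x_k)\le-4\varepsilon<c_k(x_k)$. Thus $\check f_k\ge c_k$, with equality at $x_k$. Since $t=1/\varepsilon$, the point $x_k$ minimizes $c_k+\frac1{2t}\|\cdot\|^2$. It therefore solves the proximal subproblem.

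*Level method.* For small $\varepsilon$, choose $i\ge1$ such that $v=\kappa_l^i$ lies in $[4\varepsilon,4\varepsilon/\kappa_l)$. Take a radial $2v$-tour, lying in a hyperplane if $n$ is odd. Set
$$c_k(x)=-v+\sigma_k\,x_k^\top(x_k-x),\qquad0<\sigma_k<v\min\{\tfrac12,\ \kappa_l^{-1}-1\}.$$
On $X$ we have $-v/\kappa_l<c_k<-v/2$. At the first iteration, the cut $c_1$ therefore makes the level sets empty until $v_1$ has been reduced to $v$.

At level $-v$, the point $x_k$ belongs to $\mathbb X_k$. Indeed, $\ell_j(x_k)\le-2v$ for $j<k$, and radiality gives $c_j(x_k)\le-v$ for $j\le k$. Moreover, the constraint $c_k\le-v$ reads $x_k^\top x\ge\|x_k\|^2$. So $x_k$ is the projection of $0$ onto $\mathbb X_k$.

Finally, for $j>k$, radiality gives $c_j(x_k)+v\ge\sigma_j\|x_j-x_k\|^2>0$. All remaining pieces other than $\ell_k$ are at most $-v$ at $x_k$. Choose $\sigma_2,\sigma_3,\dots$ successively so small that $c_j(x_k)<c_{k+1}(x_k)$ whenever $j>k+1$. Then $c_{k+1}$ is the second largest piece of $f$ at $x_k$.

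Proposition 2 now gives the stated numbers of oracle calls. □

### 4.2 Construction of long tours

The inequality $T_j\le2T_{j-2}$ suggests using coordinates in pairs, with the scale of each pair equal to the square of the previous one. Each pair follows Hilbert's space-filling curve [Hil91].

**Lemma 3 (Nested Hilbert curves)** *Let $p\ge0$, let $m\ge2$ be a power of $2$, and put $P=m^{2^p}$ and $J=P^2/m^2$. There are a convex quadratic form $q$ on $\mathbb R^{2p}$ and points $y_1=0,y_2,\dots,y_J$ such that*
$$q(y_k-y_j)\ge1\quad(j\ne k),\qquad\operatorname{Var}(y_1,\dots,y_J)\le22pP^2.$$
*On their convex hull $Y$, we have $\|y\|\le2P$, $q(y)\le4P$ and $\|\nabla q(y)\|^2\le8p$.*

*Proof* For $p=0$ there is a single point. Otherwise let $m_i=m^{2^{i-1}}$, so that $m_{i+1}=m_i^2$ and $m_{p+1}=P$. Define
$$G_i=m_i\{0,\dots,m_i-1\}^2,\qquad q(y)=\sum_{i=1}^p\|y^{(i)}\|^2/m_i^2,$$
where $y^{(i)}$ is the $i$th pair of coordinates. Our points are the $J$ elements of $G_1\times\dots\times G_p$. Their separation is immediate. The bounds on $Y$ hold because the coordinates of $y^{(i)}$ lie in $[0,m_{i+1}]$ and $m_{i+1}\ge2m_i$.

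Order each $G_i$ along the Hilbert curve starting at $0$. In this order, the consecutive blocks of $4^h$ points fill square subgrids, and successive squares are adjacent. Two points whose ranks differ by $r\in[4^{h-1},4^h)$ are therefore at squared distance at most $5\cdot4^hm_i^2\le20\,r\,m_i^2$. So one pass through $G_i$ has variation at most $20m_{i+1}^2$.

Order the product lexicographically, with $G_1$ varying fastest. Apart from pauses, the $i$th pair then makes $\prod_{j>i}|G_j|=P^2/m_{i+1}^2$ passes through $G_i$. Along any subsequence, an increment joining different passes has squared length at most $2m_{i+1}^2$, and at most one such increment starts in each pass. Each pair thus contributes at most $22P^2$ to the variation. □

*Proof of Proposition 2* We place points on the graph of a convex quadratic form $\psi$. If $x_k=(\xi_k,\psi(\xi_k))$ and $\ell_j$ is the linearization of $(\xi,z)\mapsto\psi(\xi)-z$ at $x_j$, then
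$$\ell_j(x_k)=-\psi(\xi_k-\xi_j).\tag{8}$$
Suppose that the first point is $0$, that the values (8) are at most $-c<0$ for $j\ne k$, that the slopes are at most $\Lambda$, and that the variation is at most $R^2$. Rescaling points and values then gives a $c/(\Lambda R)$-tour.

It suffices to build tours for a sequence of values $\delta\to0$ with bounded successive ratios, since a $\delta$-tour is also a $\delta'$-tour for $\delta'<\delta$. We let $m$ run through the powers of $8$.

*Odd dimension $n=2p+1$.* Take $\psi=q$ and the points of Lemma 3. We may use
$$c=1,\qquad\Lambda^2=8p+1,\qquad R^2=22p(8p+1)P^2.\tag{9}$$
So $\delta\asymp1/P$, and the length is $J-1\asymp P^{2-2^{1-p}}=P^{\theta_n}$.

*Even dimension $n=2p+2$.* We run through the points of Lemma 3 several times. One more coordinate will both separate the passes and make the tour radial.

Let $M=P^{2/3}$, an integer, and let $Q=22(p+1)P^2$ and $T=2MQ$. Let $\tau_k\in[0,Q]$ be a clock for $(y_k)$. Consider, in lexicographic order of $(i,k)$, the $MJ$ pairs
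$$(y,\tau)=(y_k,\ 2iQ+\tau_k),\qquad0\le i<M,\quad1\le k\le J.$$
The times $\tau$ lie in $[0,T]$. The increments between any two pairs, taken in order, satisfy $\|\Delta y\|^2\le\Delta\tau$, because $\Delta\tau\ge Q$ between different passes.

Let $B\ge1$ be a constant to be fixed below, and put $S=B\sqrt T\ge4P$. Define
$$\psi(s,y)=s^2/S+q(y),\qquad x(s,y)=(s,y,\psi(s,y)),\qquad h(s,y)=\|x(s,y)\|^2.$$
On $[S,2S]\times Y$ we have $\psi\le5S$ and $\|\nabla\psi\|^2\le16+8p$, and also
$$h(S,y)\le6S^2,\qquad h(2S,y)\ge20S^2,\qquad2S\le\partial_sh\le44S,\qquad\|\nabla_yh\|\le C_1S,$$
where $C_1$ depends only on $p$. Since $BT\le S^2$, each pair $(y,\tau)$ determines a unique $s\in[S,2S]$ with
$$h(s,y)=6S^2+B\tau.\tag{10}$$
Our points are the origin followed by these $MJ$ points $x(s,y)$.

We check radiality. Between two pairs, (10) gives $2S|\Delta s|\le B\Delta\tau+C_1S\|\Delta y\|$. Moreover $B\Delta\tau/S=\Delta\tau/\sqrt T\le\sqrt{\Delta\tau}$. It follows that $\|\Delta x\|^2\le C_2\Delta\tau$, where $C_2\ge1$ depends on $p$ but not on $B$. Fix $B=C_2$. By (10), $\|x\|^2$ is then a clock, and it remains one when the origin is put first. So the sequence is radial, and its variation is at most $7S^2$.

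We check separation using (8). The origin is separated from the other points because $s^2/S\ge S\ge1$. Two points with different $y$ satisfy $q(\Delta y)\ge1$. Two points with the same $y$ belong to different passes and have $\Delta\tau\ge2Q$. Then (10) gives $44S|\Delta s|\ge2BQ$, so that
$$\frac{(\Delta s)^2}S\gtrsim\frac{Q^2}{(MQ)^{3/2}}=\frac{\sqrt Q}P\ge1.$$

We obtain a radial $\delta$-tour with $1/\delta\asymp S\asymp P^{4/3}$. Its length is
$$MJ\asymp S^2/m^2\asymp S^{\,2-\frac32 2^{-p}}=S^{\theta_n}.\qquad\square$$

**Remark 1 (Very small dimensions suffice)** Use (9) with $m=2$, so that $P=2^{2^p}$, and take $\rho=4\Lambda R\ge P$. The proximal method then makes $P^2/4-1$ null steps in dimension $n=2p+1\le2\log_2\log_2\rho+1$. Thus, for a sequence $\rho\to\infty$, a generator forces at least $c\rho^2/(\log\log\rho)^3$ calls in doubly logarithmic dimension, with $c>0$ an absolute constant. In that dimension the center-of-gravity method needs only $O(\log\rho\cdot\log\log\rho)$ calls [NY83].

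## 5 Delayed admission of the cuts

An oracle cut is the highest of all valid cuts at the point where it is computed. The cuts $c_k$ of section 4 lack this property. We show that sequences of null steps are short as long as only oracle cuts enter the model. We know no published proof of this benchmark, so we give one in full. The first lemma is a volume argument similar in spirit to the bound on the eluder dimension of linear classes [RVR13].

**Lemma 4 (Triangular patterns of low rank)** *Let $A$ be a $T\times T$ matrix of rank at most $r$, with entries bounded in absolute value by $\Lambda\ge2$. Suppose that $A_{ii}=1$, that $A_{ij}\le0$ for $j>i$, and that $|A_{ij}|\le r$ for $j<i$. Then $T\le C_r\log\Lambda$, with $C_r$ depending only on $r$.*

*Proof* In the row space of $A$, consider the decreasing symmetric convex bodies
$$W_i=\{w:\ |w_j|\le r\text{ for }j\le i,\ \ |w_j|\le r\Lambda\text{ for all }j\}.$$
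We have $W_0\subset\Lambda W_T$, and every row of index at least $i$ belongs to $W_i$.

Let $h=(1+4r^2)^r$ and $1\le i\le T-h$. By the usual packing bound, two of the rows $i,\dots,i+h$, say $j<k$, differ by an element of $W_i/(2r^2)$. Since $A_{kk}-A_{jk}\ge1$, the body $W_i$ contains a vector with $w_k\ge2r^2$. On the other hand, $W_{i+h}\subset W_i\cap\{|w_k|\le r\}$.

By Brunn's theorem, the section $w_k=0$ of $W_i$ is the largest among the parallel sections. Comparing the slab with the double cone over that section gives
$$\operatorname{vol}W_{i+h}\le\frac{r\cdot r}{2r^2}\operatorname{vol}W_i=\tfrac12\operatorname{vol}W_i.$$
The volume can halve at most $r\log_2\Lambda$ times, which proves the bound. □

**Lemma 5 (Runs of oracle cuts)** *Let $Z\subset\mathbb R^d$ be convex, let $\varphi$ be a convex function, and let $a_1,\dots,a_N$ be affine. Suppose that each $z_k$ is the unique minimizer of $\varphi$ on $\{z\in Z:a_j(z)\le0\text{ for }j<k\}$. Suppose also that, for some $\Lambda\ge2$,*
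$$V_k:=a_k(z_k)>0,\qquad-\Lambda V_k\le a_j(z_k)\le V_k\quad\text{for all }j,k.$$
*Then $N\le C_d'\log^{d+1}\Lambda$, with $C'_d$ depending only on $d$.*

*Proof* For $0\le b<j\le N$, call $j$ a *successor* of $b$ if $a_j(z_i)\ge-dV_i$ for all $b<i\le j$. If $j_1<\dots<j_T$ are the successors of $b$, the matrix with $(s,s')$ entry $a_{j_s}(z_{j_{s'}})/V_{j_{s'}}$ satisfies Lemma 4 with $r=d+1$. So each index has at most $C_{d+1}\log\Lambda$ successors. It is enough to show that every $k<N$ is reached from $0$ in at most $d+1$ successor steps.

For $i\le k$, the point $z_{k+1}$ is feasible for the $i$th problem, and it differs from $z_i$ since $a_i(z_{k+1})\le0<a_i(z_i)$. Hence $\varphi(z_i)<\varphi(z_{k+1})$. Consequently, no point of $\Pi=\operatorname{conv}\{z_1,\dots,z_k\}$ satisfies all of $a_1\le0,\dots,a_k\le0$. By Helly's theorem and the minimax theorem, there are a set $I\subset\{1,\dots,k\}$ with $|I|\le d+1$ and weights $\alpha_j>0$ such that
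$$\sum_{j\in I}\alpha_ja_j>0\quad\text{on }\Pi.\tag{11}$$
Evaluating at $z_k$ shows that $k\in I$.

Given $b<k$, choose $j\in I\cap(b,k]$ of largest weight, and evaluate (11) at $z_i$ with $b<i\le j$. The terms of index at most $b$ are nonpositive. The others, apart from the $j$th, number at most $d$, and each is at most $\alpha_jV_i$. So $a_j(z_i)\ge-dV_i$, and $j$ is a successor of $b$. Starting from $b=0$ and repeating, we move upwards in $I$ and reach $k$ within $d+1$ steps. □

*Proof of Theorem 2* Consider consecutive null steps of one phase, such that no generated cut is admitted after the first of them. They fit Lemma 5 as follows.

- For the level method, $Z$ is the first level set, $z_k=x_k$, $\varphi=\|\cdot-\hat x\|^2$, and $a_j=\ell_j-f(\hat x)+v$.
- For the proximal method, $Z\subset\mathbb R^{n+1}$ is the epigraph over $X$ of the first model, $z_k=(x_k,\check f_k(x_k))$, $\varphi(x,r)=r+\frac1{2t}\|x-\hat x\|^2$, and $a_j(x,r)=\ell_j(x)-r$.

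In both cases, the failure of the descent test gives $V_k>(1-\kappa_f)v_k\gtrsim\varepsilon$. Moreover
$$V_k-a_j(z_k)=f(x_k)-\ell_j(x_k)\in[0,2].$$
So we may take $\Lambda\lesssim\rho$, and such a run has at most $N_0=O(\log^{n+2}\rho)$ steps.

Now suppose that one stability center is used for $N\ge1$ null steps, spread over $s$ phases. Number these steps from $1$. They contain a block $[2^i,2^{i+1})$ with $2^i\ge N/4$, during which the buffer is emptied only at the first step. This block splits into at most $s$ runs of the above kind, so $N\le4sN_0$. Summing over the centers and using Lemma 1 gives the result. □

**Remark 2 (The same cuts, given at once)** A generator that acts only at the first iteration is unaffected by delayed admission. So on the instances of section 4, supplying $c_1,\dots,c_N$ together at the start leads to $O(\log^{n+3}\rho)$ calls, and so does supplying none of them. Supplying them one at a time leads to at least $N$ calls.

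## 6 Conclusions

Uncontrolled cuts preserve the convergence of bundle methods and their dimension-free bound, but they change the worst case in fixed dimension. For the two methods of Algorithm 1, the number of oracle calls rises from polylogarithmic to polynomial. The exponent is $\theta_n$ for the proximal method in every dimension $n\ge2$, and for the level method in even dimensions. A doubling schedule removes this loss, and it needs no knowledge of the quality of the cuts.

These are worst-case statements, and they do not conflict with the gains observed in [MdOZ17]. The constants in our upper bounds grow quickly with $n$, and we have not tested delayed admission numerically. We have also not determined the exponent of the level method in odd dimensions, where our bounds leave the interval $[\theta_{n-1},\theta_n]$. Bundle compression and inexact main oracles are natural next cases.
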